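# Sharp Length Bounds for the Regularization Path of Style and Content Disentanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

PISCO removes style from pre-trained features by adding a penalty to principal component analysis. Its recovery guarantee concerns an infinite penalty, while in practice the penalty is raised step by step and stopped early. We ask how far the learned content subspace can travel on the way from PCA to exact disentanglement. If the relative eigengap never falls below $\gamma$, the worst-case length over all feature dimensions is asymptotic, as $\gamma\to0$, to $\log(1/\gamma)/\sqrt{12}$ for one style and to $\frac{m(m-1)}{8\pi}\log^2(1/\gamma)$ for $m\ge2$ styles. Known general bounds on such paths are polynomial in $1/\gamma$. Without a gap condition, the worst-case length in dimension $d$ is $\frac\pi2m(d-m)$, up to an additive term of at most $\frac\pi2\binom m2$. These results bound the number of penalty values that must be tried, and they show that stopping at the first loss of accuracy can fail.

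## 1 Introduction

Linear post-processing is an inexpensive way to make pre-trained features insensitive to image styles. PISCO (Ngweta et al., 2023) keeps the leading eigenvectors of $S-\lambda D$, where $S$ is the second moment of the features and $D$ is the second moment of their changes under $m$ style manipulations. At $\lambda=0$ this is PCA. Ngweta et al. prove that, under a linear model of entanglement, the limit $\lambda\to\infty$ isolates the content exactly.

Their experiments take place between these endpoints, at $\lambda\in\{1,10,50\}$, and they recommend raising $\lambda$ until in-distribution accuracy begins to fall. In this paper we ask *how long the path between the endpoints can be*. The two terms of the objective vary monotonically with $\lambda$, and the endpoints are at most $m$ right angles apart. Neither fact prevents the subspace from discarding a direction, restoring it, and discarding it again.

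The complexity of regularization paths has been studied for the Lasso and for support vector machines, where it can be exponential (Mairal & Yu, 2012; Gärtner et al., 2012). Contrastive PCA (Abid et al., 2017) explores a path of the same form as PISCO's by clustering the subspaces found on a fixed grid. Xu et al. (2026) study the local behavior and statistical recovery of a fairness-penalized PCA path. We know of no sharp worst-case length bound for any of these spectral methods.

The closest results come from perturbation theory and adiabatic computation. The standard estimate integrates the size of the perturbation divided by the gap (see Makarov & Seelmann, 2010). For ground states, Chiang et al. (2014) improve the dependence on the gap from $\gamma^{-1}$ to $\gamma^{-1/2}$. Han & Choi (2026) give bounds that use the shape of the gap profile. PISCO has additional structure: its penalty has rank $m$, and it discards the $m$ lowest eigenvectors. We show that this structure makes the length polylogarithmic in $1/\gamma$, and we find the leading constant.

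We borrow several ideas. Combining integral geometry with a degree count follows Dedieu et al. (2005), and building long paths from widely separated scales follows Allamigeon et al. (2018). Both works concern central paths of linear programs. Squared logarithms are familiar from rational approximation (Newman, 1964). Zolotarev's rational functions have been used to expose low-dimensional structure by Beckermann & Townsend (2017) and Bravyi & Gosset (2017). Our contributions are as follows:

- We determine the asymptotic worst-case length of the PISCO path in terms of the eigengap, for every fixed number of styles. Its order changes between one style and two.
- We determine the worst-case length in terms of the dimension, up to an additive term that depends only on the number of styles.
- We derive consequences for selecting $\lambda$.

## 2 Problem formulation

In the model of Ngweta et al., the features are $u=Az$ with $A$ left invertible. The first $m$ coordinates of $z\in\mathbb R^d$ are styles and the other $k=d-m$ are content. Each sample $u_i=u_i^{(0)}$ has manipulated versions $u_i^{(1)},\dots,u_i^{(m)}$ with the same content. PISCO forms

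$$S=\frac1{n(m+1)}\sum_{i=1}^n\sum_{j=0}^m u_i^{(j)}u_i^{(j)\top},\qquad D=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m(u_i^{(j)}-u_i)(u_i^{(j)}-u_i)^\top .$$

We work inside the range of $A$, so these are $d\times d$ matrices. When the samples span this space and the manipulations span the style directions, we obtain an object of the following kind.

**Definition 2.1 (Instance).** An *instance with $m$ styles* is a pair $(S,D)$ with $S\succ0$, $D\succeq0$ and $1\le\operatorname{rank}D=m<d$.

The model imposes no further restriction, so our lower bounds are attained within it.

**Lemma 2.2.** After rescaling $D$ if necessary, every instance arises from a sample that satisfies Assumptions 2.1, 3.1 and 4.2 of Ngweta et al., with $A$ orthogonal.

The proof is in §A.1. Write $H(\lambda)=S-\lambda D$, with eigenvalues $\mu_1(\lambda)\le\dots\le\mu_d(\lambda)$. PISCO keeps the top $k$ eigenvectors. Let $P(\lambda)$ be the orthogonal projector onto the $d-k$ *discarded* ones. It is defined whenever $\mu_{d-k}<\mu_{d-k+1}$.

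Let $\operatorname{dist}$ be the sum of the principal angles between two subspaces of equal dimension. This is a metric (Qiu et al., 2005). It is unchanged by taking orthogonal complements, so the retained and discarded subspaces travel equally far.

**Definition 2.3 (Length and gap).** The *length* of the path is

$$L=\sup\sum_j\operatorname{dist}\big(P(\lambda_{j-1}),P(\lambda_j)\big),$$

where the supremum is over finite increasing sequences in $[0,\infty)$ at which $P$ is defined. The *gap* of an instance is $\inf_{\lambda\ge0}(\mu_{m+1}(\lambda)-\mu_m(\lambda))/\|S\|$. We write $\mathcal L_m(\gamma)$ for the supremum of $L$ over instances of any dimension with $m$ styles and gap at least $\gamma$.

Throughout, $\|\cdot\|$ is the operator norm, $\|\cdot\|_*$ is the nuclear norm, and logarithms are natural.

## 3 Theory

We bound the length first in terms of the gap and then in terms of the dimension.

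**Theorem 3.1 (Length and gap).** *For fixed $m$, as $\gamma\to0$,*

$$\mathcal L_m(\gamma)=(1+o(1))\cdot\begin{cases}\dfrac1{\sqrt{12}}\log\dfrac1\gamma, & m=1,\\[3mm] \dfrac{m(m-1)}{8\pi}\log^2\dfrac1\gamma, & m\ge2.\end{cases}$$

The upper bound covers all $\lambda\ge0$ and does not depend on the relative strengths of the styles. The lower bound already holds for orthogonal, equally strong styles, for which $D$ is a multiple of a projector.

The constant can be read as follows. Put $\ell=\log(1/\gamma)$. The penalty pushes $m$ eigenvalues out of the spectrum of $S$, through depths $y$ between $\gamma$ and $1$. At depth $y$ they can oscillate against each other with angular frequency $\log(y/\gamma)/\pi$ in the variable $\log y$, while keeping a gap of order $\gamma$. This allows $\ell^2/(2\pi^2)$ half-periods, and each can contribute length $\frac\pi2\binom m2$. A single eigenvalue has no partner, and its eigenvector only drifts.

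**Theorem 3.2 (Length and dimension).** *Let $1\le m<d$ and $k=d-m$.*

1. *Every instance satisfies $L\le\frac\pi2\big[mk+\binom m2\big]$.*
2. *For every $\xi\in(0,\pi/4)$ there is an instance with positive gap and $L\ge mk(\frac\pi2-2\xi)$. It has $\|S-I\|\le\xi$ and $\|D\|\le\xi$, with $D$ diagonal and supported on the first $m$ coordinates. At some values $0=\lambda_0<\dots<\lambda_N$, its path is within $\xi$ of the coordinate subspaces indexed by*
$$J_0=\{k+1,\dots,d\},\ J_1,\ \dots,\ J_N=\{1,\dots,m\}.$$
*Each set arises from the previous one by changing one index by $\pm1$, and at least $mk+1$ of the sets are distinct.*
3. *If $D\succeq0$ may have any rank and any number of eigenvectors may be kept, the supremum of $L$ in dimension $d$ is exactly $\frac\pi2\binom d2$.*

For example, with $d=512$ and $m=4$, the worst-case length is between 2032 and 2038 right angles. Theorem 3.2 is proved in §A.3 and Theorem 3.1 in §§A.4–A.6.

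### 3.1 Selecting the penalty

**Corollary 3.3.** *For an instance with positive gap and any $\theta>0$, there are at most $1+L/\theta$ values of $\lambda$ whose subspaces come within $\theta$ of every subspace on the path. For fixed $\theta<\pi/4$ and $m\le d/2$, the number of values needed in the worst case is $\Theta(md)$. If the gap is at least $\gamma$, with $\gamma\le1/2$, then $O_{m,\theta}(\log^2(1/\gamma))$ values suffice in every dimension.*

The proof is in §A.7.

Theorem 3.2 also shows how early stopping can fail under the exact linear model. Let $d>2m$, realize the instance of part 2 with $A=I$, and take the content factor $z_k$ as a regression target. The features are nearly isotropic, so a linear probe has $R^2=1-O(\xi)$ at $\lambda_0$ and $R^2=O(\xi)$ at $\lambda_1$, because the first move necessarily replaces $k+1$ by $k$. On this grid, a search that stops at the first loss of accuracy stops with every style still present. Yet $\lambda=\infty$ removes all styles and predicts the target perfectly. All $m$ discarded indices must pass through position $k$, so the target is lost and regained at least $m$ times along the way.

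## 4 Conclusion

We measured the path that joins PCA to exact disentanglement. In the worst case it is longer than the distance between its endpoints by a factor proportional to the number of content factors. For a fixed number of styles, however, a length of order $d$ requires a gap of at most $e^{-\Omega(\sqrt d)}$.

Our results are worst-case statements, and we have not measured path lengths on image features. There $D$ usually has rank larger than $m$, and only part 3 of Theorem 3.2 applies directly. Theorem 3.1 is asymptotic for fixed $m$. The additive term $\frac\pi2\binom m2$ between parts 1 and 2 of Theorem 3.2 remains open.

## A Supplementary proofs

### A.1 Proof of Lemma 2.2

Rescale $D$ so that $\Sigma=S-\frac m{m+1}D\succ0$. Choose orthonormal coordinates in which $D=\frac1m\sum_{j\le m}\delta_j^2e_je_j^\top$. Let $z$ be uniform on the $2d$ points $\pm\sqrt d\,\Sigma^{1/2}e_i$, and take these points as the sample. Let manipulation $j$ add $\delta_je_j$, and annotate each style by its value. The assumptions hold by construction. The penalty matrix is $D$, and the pooled second moment is $\Sigma+\frac m{m+1}D=S$. ∎

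### A.2 Preliminaries

Adding a multiple of $I$ to $S$ or $D$ does not change the path, so we allow $S$ to be indefinite from now on. For a smooth path,

$$L=\tfrac12\int\|P'\|_*\,d\lambda=\int\|(I-P)P'P\|_*\,d\lambda .$$

Being a supremum of finite sums, $L$ is lower semicontinuous in $S$ and under pointwise convergence of paths. It therefore suffices to prove upper bounds for generic $S$. Symmetric matrices with a repeated eigenvalue form an algebraic set of codimension two. Hence, for almost every $S$, the matrix $H(\lambda)$ has simple spectrum for *all* real $\lambda$. Let $x_i(\lambda)$ be its analytic unit eigenvectors.

Suppose $q$ eigenvectors are discarded. Let $J$ be any set of retained indices, and let $\Gamma$ project onto the retained eigenvectors outside $J$. Then

$$\|(I-P)P'P\|_*\le\frac12\sum_{i\in\{1,\dots,q\}\cup J}\|x_i'\|+\sum_{i\le q}\|\Gamma x_i'\|. \tag{1}$$

Indeed, the matrix on the left has entries $\langle x_j,x_i'\rangle=-\langle x_j',x_i\rangle$ for $i\le q<j$. The nuclear norm of its block $j\in J$ is at most the sum of the column norms, and also at most the sum of the row norms. Average these two bounds, and use columns for the remaining block.

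**Lemma A.1.** *On a finite union of open intervals, let $F(t)$ be an analytic symmetric $n\times n$ matrix with distinct eigenvalues $\kappa_i$ and unit eigenvectors $a_i$. Let $R(t)$ be an analytic injective $d\times n$ matrix. For $g\in\mathbb R^d$ put $h=R^\top g$ and*

$$K_g=\det[h,Fh,\dots,F^{n-1}h]=\pm\prod_i\langle h,a_i\rangle\prod_{i<j}(\kappa_j-\kappa_i). \tag{2}$$

*If $K_g$ has at most $Z$ zeros, counted with multiplicity, whenever $K_g\not\equiv0$, then the $n$ curves of lines $\operatorname{span}(Ra_i)$ have total length at most $\pi Z$.*

*Proof.* The identity (2) is Vandermonde's determinant in the basis $a_i$. Crofton's formula states that the length of a curve $x(t)$ on the unit sphere is $\pi$ times the expected number of zeros of $\langle g,x(t)\rangle$ for standard Gaussian $g$ (Edelman & Kostlan, 1995). Almost surely $K_g\not\equiv0$, and then the $n$ functions $\langle g,Ra_i\rangle$ have at most $Z$ zeros in total. ∎

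We also use a Schur complement. In the decomposition $\operatorname{range}D\oplus\ker D$, write

$$S=\begin{pmatrix}S_0&B^\top\\B&C\end{pmatrix},\qquad D=\begin{pmatrix}D_0&0\\0&0\end{pmatrix}.$$

When $C+y$ is invertible, put

$$F(y)=D_0^{-1/2}\big(S_0+y-B^\top(C+y)^{-1}B\big)D_0^{-1/2},\qquad R(y)=\begin{pmatrix}I\\-(C+y)^{-1}B\end{pmatrix}D_0^{-1/2}. \tag{3}$$

Then $\ker(H(\lambda)+y)=R(y)\ker(F(y)-\lambda)$. The inertia of $H(\lambda)+y$ is the sum of the inertias of $C+y$ and $F(y)-\lambda$.

### A.3 Proof of Theorem 3.2

**Upper bounds.** Let $D$ have rank $r$ and let $S$ be generic. Apply Lemma A.1 to $H(\lambda)$ with $R=I$. The function $K_g$ is a polynomial. By Weyl's inequality, $d-r$ eigenvalues stay bounded as $\lambda\to\infty$ and the others are $O(\lambda)$. So (2) gives

$$\deg K_g\le\binom d2-\binom{d-r}2=r(d-r)+\binom r2 .$$

Inequality (1), with $J$ containing every retained index, proves the upper bounds in parts 1 and 3.

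**Lower bounds.** We use two lemmas. Write $G=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^n)$.

**Lemma A.2.** *Let $M$ be symmetric with nonzero leading principal minors $p_1,\dots,p_n$, and put $p_0=1$. As $\epsilon\to0$, the negative eigenspace of $GMG$ converges to the coordinate subspace indexed by $J(M)=\{i:p_{i-1}p_i<0\}$.*

*Proof.* With $\omega=e_1\wedge\dots\wedge e_i$, the $i$th exterior power of $GMG$ is $\epsilon^{i(i+1)}(p_i\,\omega\omega^\top+O(\epsilon))$. Order the eigenvalues by decreasing modulus. For small $\epsilon$, the product of the first $i$ has the sign of $p_i$, and the span of their eigenvectors tends to $\operatorname{span}(e_1,\dots,e_i)$. Thus the $i$th eigenline tends to $\operatorname{span}(e_i)$, and its eigenvalue has the sign of $p_i/p_{i-1}$. ∎

In particular, $|J(M)|$ is the number of negative eigenvalues of $M$. Suppose that along a path of invertible matrices a single minor $p_i$, $i<n$, changes sign. Then exactly $i$ and $i+1$ change their membership in $J(M)$. Since $|J(M)|$ is constant, one replaces the other, and the coordinate subspace moves by $\pi/2$.

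**Lemma A.3.** *For $n\ge2$ and $\xi>0$ there is a symmetric $n\times n$ pencil $M(s)=X+sY$, invertible for all $s$, with the following property. At suitable points $s_0<s_1<\cdots$ of $[-1,1]$, finitely many in number, its negative spectral projector $N(s)$ satisfies*
$$\sum_j\operatorname{dist}\big(N(s_{j-1}),N(s_j)\big)\ge\frac\pi2\binom n2-\xi .$$

*Proof.* For $1\le i<n$ choose a polynomial $p_i$ of degree $i$ with $i$ simple zeros in $(i,i+1)$. Let $p_0=1$ and $p_n=\pm1$. Choose signs successively so that $p_{i-1}p_{i+1}<0$ on $(i,i+1)$. We build a pencil with these leading minors, starting from $M_1=(p_1)$.

Suppose $M_i=X_i+sY_i$ has been built, and let $s^{(1)},\dots,s^{(i)}$ be the zeros of $p_i$. The last diagonal entry of $\operatorname{adj}M_i(s^{(j)})$ is $p_{i-1}(s^{(j)})\ne0$. Hence

$$\operatorname{adj}M_i(s^{(j)})=\operatorname{sign}\big(p_{i-1}(s^{(j)})\big)\,w_jw_j^\top,$$

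where $w_j$ spans the kernel. Since $\deg p_i=i$, the matrix $Y_i$ is invertible. The $w_j$ are eigenvectors of $Y_i^{-1}X_i$ with distinct eigenvalues, so they form a basis. Choose $b$ with $(w_j^\top b)^2=|p_{i+1}(s^{(j)})|$ for all $j$.

The polynomial $p_{i+1}+b^\top\operatorname{adj}(M_i)b$ vanishes at every $s^{(j)}$ and has degree at most $i+1$. It therefore equals $\varphi p_i$ with $\varphi$ affine. The pencil $M_{i+1}=\begin{pmatrix}M_i&b\\b^\top&\varphi\end{pmatrix}$ has determinant $p_{i+1}$.

The final pencil is always invertible, and its minors change sign at $\binom n2$ distinct points. Apply Lemma A.2 at points that separate these zeros, fix a small $\epsilon$, and reparametrize $GM_nG$ affinely. ∎

Taking $n=d$, $\lambda=s+1$, $S=X-Y+cI$ and $D=cI-Y$ with $c$ large completes part 3.

For part 2, let $U$ be a $k\times d$ matrix whose first $k$ columns are independent and whose last $k$ columns are independent. For small $\tau>0$, the matrix $M_0=U^\top U-\tau I$ has $m$ negative eigenvalues, and its leading and trailing $k\times k$ blocks are positive definite. These properties survive small perturbations.

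Put $M(\lambda)=M_0-\lambda(I_m\oplus0)$. For every $\lambda\ge0$ it has at least $m$ negative eigenvalues. It also has at least $k$ positive ones, because its trailing block is unchanged. So it is invertible.

The leading minors of a symmetric matrix are distinct irreducible polynomials in its entries. Two of them therefore vanish together only in codimension two. After perturbing $M_0$, no two leading minors of $M(\lambda)$ vanish at the same $\lambda$, and none vanishes at $0$.

We have $J(M(0))=\{k+1,\dots,d\}$. For large $\lambda$ we have $J(M(\lambda))=\{1,\dots,m\}$, since $p_i\sim(-\lambda)^i$ for $i\le m$. The sum of the indices changes in steps of $\pm1$ and decreases by $mk$ overall, so it takes at least $mk+1$ values. Set $S=I+GM_0G$ and $D=G(I_m\oplus0)G$ with $\epsilon$ small, and apply Lemma A.2. The gap is positive because $\mu_m<1<\mu_{m+1}$ for all $\lambda\ge0$ and $\mu_m\to-\infty$. ∎

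### A.4 Proof of Theorem 3.1: upper bound for $m\ge2$

Let $\ell=\log(1/\gamma)\ge1$. Call $(S,D)$ *$\gamma$-normalized* if $D\succeq0$ has rank $m$, $\|S\|\le1$, and $S$ has exactly $m$ negative eigenvalues, all at most $-\gamma$. An instance with gap at least $\gamma$ becomes $\gamma$-normalized after we scale to $\|S\|=1$ and subtract $\mu_{m+1}(0)I$. By interlacing, $C$ then has at most $m$ negative eigenvalues. We write $y_i=-\mu_i$.

The proof has three steps, stated as lemmas. The first improves the coefficient of $d$ in Theorem 3.2 from $m$ to $m-1$. The second reduces the dimension. The third shows that the reduction loses almost no length.

**Lemma A.4.** *For a $\gamma$-normalized pair and $0<\eta\le1$,*
$$L\le\tfrac\pi2(1+\eta)^2(m-1)d+O_m(\ell/\eta).$$

*Proof.* For fixed $D$, the set of admissible $S$ is the closure of its interior, so we may take $S$ generic. Then $H(\lambda)$ and $C$ have simple spectra, and no eigenvector of $C$ lies in $\ker B^\top$. It follows that $\mu_i'=-x_i^\top Dx_i<0$ and that $F(y)$ has simple spectrum. We use (1) with $J=\{j>m:y_j>\gamma/2\}$.

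*The second sum in (1).* We have $\langle x_j,x_i'\rangle=x_j^\top Dx_i/(\mu_j-\mu_i)$. Since $D\succeq0$, we also have $(x_j^\top Dx_i)^2\le|\mu_i'||\mu_j'|$. Thus, for $i\le m$,

$$\|\Gamma x_i'\|^2\le|\mu_i'|\sum_{j:\ \mu_j\ge-\gamma/2}\frac{|\mu_j'|}{(\mu_j+y_i)^2}.$$

For $j>m$, the eigenvalue $\mu_j$ moves monotonically within $[\mu_{j-m}(0),\mu_j(0)]$. These intervals cover almost every point at most $m$ times. On the range of $\lambda$ where $b\le y_i\le2b$, with $b\ge\gamma$, Cauchy–Schwarz therefore gives

$$\int\|\Gamma x_i'\|\,d\lambda\le\Big(bm\int_{-\gamma/2}^1\frac{ds}{(s+b)^2}\Big)^{1/2}\le\big(m\min\{2,8/b\}\big)^{1/2}.$$

Summing over $b=\gamma,2\gamma,4\gamma,\dots$ and over $i\le m$ gives $O_m(\ell)$.

*The first sum in (1).* Reparametrize each arc by $y=y_i(\lambda)>\gamma/2$. Apart from finitely many points, the arcs become disjoint pieces of the $m$ curves $\operatorname{span}(R(y)a_i(y))$ from (3). We bound the total length of these curves by first lowering the degree of $R$.

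For an eigenvalue $s<0$ of $C$ put $\tilde s=s$. For $s\ge0$, obtain $\tilde s+\gamma/2$ by rounding $s+\gamma/2$ up to an integer power of $1+\eta$. The resulting matrix $\tilde C$ has $\nu=O_m(\ell/\eta)$ distinct eigenvalues. Define $\tilde R$ as in (3) with $\tilde C$ in place of $C$, and leave $F$ unchanged. Then $\tilde R=TR$, where $T=I\oplus(\tilde C+y)^{-1}(C+y)$. For $s\ge0$ we have $0\le\tilde s-s\le\eta(s+\gamma/2)$, so

$$(1+\eta)^{-1}I\preceq T\preceq I,\qquad\|T'\|\le\min\{1/y,\,2/y^2\}.$$

The speed of $\operatorname{span}(x)$ is $v(x)=\|x\wedge x'\|/\|x\|^2$. From $x'=T^{-1}(Tx)'-T^{-1}T'x$ we obtain

$$v(x)\le(1+\eta)^2v(Tx)+2\|T'\|.$$

The last term integrates to $O(\ell)$.

Let $\chi(y)=\prod(y+\tilde s)$, taken over the distinct eigenvalues of $\tilde C$. Apply Lemma A.1 to $F$ and $\chi\tilde R$. The vector $h$ is a polynomial of degree at most $\nu$, and $K_g$ is rational. Each of the $d-m$ poles of $F$ is simple with a rank-one residue, so only one eigenvalue of $F$ is unbounded near it. By (2), $K_g$ has a pole of order at most $m-1$ there. At infinity it grows at most like $y^{m\nu+\binom m2}$. Hence we may take

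$$Z=(m-1)(d-m)+m\nu+\binom m2 .$$

Substituting into (1) proves the lemma. ∎

We use the following bound of Beckermann & Townsend (2017; Corollary 3.2 and Theorem 3.3, with the Möbius reduction of their §4.2). For $0<a<b$ and $n\ge1$ there is a real rational function $\rho$ of degree at most $n$ with

$$\sup_{[a,b]}|\rho|\Big/\inf_{(-\infty,0]}|\rho|\ \le\ 4\exp\Big(-\frac{\pi^2n}{\log(16b/a)}\Big). \tag{4}$$

**Lemma A.5.** *Let $(S,D)$ be $\gamma$-normalized with $\mu_{m+1}-\mu_m\ge\gamma$ for all $\lambda\ge0$, and let $0<\delta\le\gamma/(10m)$. There is a subspace $\mathcal K\supseteq\operatorname{range}D$ with*

$$\dim\mathcal K\le\frac m{4\pi^2}\log^2\frac1\delta+O_m\Big(\log^{3/2}\frac1\delta\Big)$$

*such that the compression of $(S,D)$ to $\mathcal K$ is $\gamma/2$-normalized. For every $\lambda\ge0$, the lowest $m$ eigenvalues of the compression of $H(\lambda)$ are separated from its other eigenvalues. Their projector $P_\delta$ satisfies $\|P_\delta-P\|_F^2\le10m\delta/\gamma$.*

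*Proof.* Put $\beta=\sqrt{\log(1/\delta)}$ and $s_p=\delta e^{p\beta}$. The intervals $I_0=[0,s_0]$ and $I_p=(s_{p-1},s_p]$, for $1\le p\le\lceil\beta\rceil$, cover $[0,1]$. Let $E_p$ be the spectral projector of $C$ for $I_p$. Take $\rho_0=1$ and $n_0=0$. For $p\ge1$, (4) gives a function $\rho_p$ of degree at most

$$n_p=\big\lceil\pi^{-2}(\beta+\log16)(p\beta/2+\log4)\big\rceil$$

with $|\rho_p(s)/\rho_p(-y)|\le e^{-p\beta/2}$ for $s\in I_p$ and $y>0$. Define $f_{p,y}$ by

$$1-(s+y)f_{p,y}(s)=\frac{(s_p-s)\rho_p(s)}{(s_p+y)\rho_p(-y)}.$$

Each $f_{p,y}$ is a polynomial of degree at most $n_p$ divided by the denominator of $\rho_p$. So the ranges of $f_{p,y}(C)E_pB$, over all $y>0$, span a subspace $\mathcal K_p$ of $\operatorname{range}E_p$ of dimension at most $m(n_p+1)$. Let $\mathcal K$ be the orthogonal sum of $\operatorname{range}D$, the negative eigenspace of $C$, and the $\mathcal K_p$. The dimension bound follows from $\sum_pn_p=\beta^4/(4\pi^2)+O(\beta^3)$.

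Fix $\lambda$ and orthonormal discarded eigenvectors $x_1,\dots,x_m$. Let $r_i$ be the component of $x_i$ orthogonal to $\mathcal K$. It lies in the nonnegative spectral subspace of $C$. If $x_i^0$ is the first block of $x_i$, then $E_px_i=-(C+y_i)^{-1}E_pBx_i^0$. Approximating this vector by $-f_{p,y_i}(C)E_pBx_i^0\in\mathcal K_p$ gives

$$\|E_pr_i\|\le e^{-p\beta/2}\frac{s_p}{s_p+y_i}\|E_px_i\|.$$

Consequently,

$$y_i\|r_i\|^2\le r_i^\top(C+y_i)r_i\le\sum_p(s_p+y_i)\|E_pr_i\|^2\le\delta. \tag{5}$$

Split $H-\mu_m=H_+-H_-$ into its positive and negative parts. Then $H_+\succeq\gamma(I-P)$ and $H_-\preceq\sum_{i\le m}y_ix_ix_i^\top$. Every orthogonal projector $\Pi$ of rank $m$ satisfies

$$\operatorname{tr}H(\Pi-P)=\operatorname{tr}H_+\Pi+\operatorname{tr}H_-(I-\Pi)\ge\tfrac\gamma2\|\Pi-P\|_F^2. \tag{6}$$

Let $\Pi$ project onto the span of the vectors $x_i-r_i\in\mathcal K$. By (5), their Gram matrix is at least $(1-m\delta/\gamma)I\succeq I/2$, and $\operatorname{tr}H_-(I-\Pi)\le m\delta$. Since $H_+x_i=0$ and $\langle x_l,r_i\rangle=\langle r_l,r_i\rangle$,

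$$\operatorname{tr}H_+\Pi\le2\sum_ir_i^\top H_+r_i\le2\sum_i\Big(r_i^\top(C+y_m)r_i+\sum_{l\le m}y_l\langle r_l,r_i\rangle^2\Big)\le2m\Big(\delta+\frac{m\delta^2}\gamma\Big)\le4m\delta .$$

The projector $P_\delta$ minimizes $\operatorname{tr}H\Pi$ among rank-$m$ projectors with range in $\mathcal K$. Hence $\operatorname{tr}H(P_\delta-P)\le5m\delta$, and (6) gives the Frobenius bound.

By interlacing, compression can only raise each ordered eigenvalue. The trace bound then shows that $\mu_m$ rises by at most $5m\delta\le\gamma/2$. This proves the remaining claims. ∎

**Lemma A.6.** *Consider compressions $H_1(\lambda),H_2(\lambda)$ of $H(\lambda)$ to two subspaces of dimension at most $n$. Suppose that in each the lowest $m$ eigenvalues are separated from the others for all $\lambda\ge0$, and let $P_1,P_2$ be their projectors. Then*

$$\int_0^\infty\|(P_1-P_2)'\|_*\,d\lambda\le16\,n^{3m+2}\sup_\lambda\|P_1-P_2\|.$$

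*Proof.* Fix an orthonormal basis of the sum of the two subspaces. Each of the at most $4n^2$ entries of $P_1-P_2$ has the form $f(\lambda)=\operatorname{tr}W(P_1-P_2)$ with $W$ symmetric. Let $W_i$ be the compressions of $W$.

Let $\chi_i(\lambda,\nu,\tau)$ be the characteristic polynomial, in $\nu$, of the $m$th additive compound of $H_i(\lambda)+\tau W_i$. Its total degree is at most $n^m$, and its roots are the sums of $m$ eigenvalues with distinct indices. At $\tau=0$ its smallest root $\nu_i(\lambda)$ is simple. First-order perturbation theory gives $\operatorname{tr}WP_i=-\partial_\tau\chi_i/\partial_\nu\chi_i$ at this root.

A solution of $f(\lambda)=c$ thus yields a solution $(\lambda,\nu_1,\nu_2)$ of three polynomial equations: $\chi_1=0$, $\chi_2=0$, and $f=c$ with denominators cleared. Their degrees are at most $n^m$, $n^m$ and $2n^m$. Near this point, the first two equations define an analytic graph over $\lambda$. If $f$ is not constant, the solution is therefore isolated in $\mathbb C^3$.

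Bézout's theorem allows at most $2n^{3m}$ isolated solutions. Integrating this count over $c$ gives $\int|f'|\le4n^{3m}\sup|f|$. Finally, sum over the entries. ∎

To finish, let $\ell$ be large and put $\delta_j=\exp(-\ell-\sqrt\ell-j)$ for $j\ge0$. By Lemma A.5, $P_{\delta_j}\to P$. Lower semicontinuity and Lemma A.6 give

$$L(P)\le L(P_{\delta_0})+O_m\Big(\sum_{j\ge0}(\ell+j)^{6m+4}e^{-(\sqrt\ell+j)/2}\Big)=L(P_{\delta_0})+o(1).$$

The path $P_{\delta_0}$ comes from a $\gamma/2$-normalized pair of dimension at most $m\ell^2/(4\pi^2)+O_m(\ell^{3/2})$. Lemma A.4 with $\eta=\ell^{-1/2}$ yields

$$L\le\frac{m(m-1)}{8\pi}\ell^2+O_m(\ell^{3/2}).\qquad∎$$

### A.5 Proof of Theorem 3.1: lower bound for $m\ge2$

Fix $\xi>0$. Take the $m\times m$ pencil $M(s)=X+sY$ of Lemma A.3, scaled so that $\|X\|+\|Y\|\le1/64$. Let $q$ be its number of negative eigenvalues. We build a path that repeats the motion of $N(s)$ many times. Put $\gamma=e^{-\ell}$ with $\ell\to\infty$. Constants may depend on $X$ and $Y$, but not on $\ell$.

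**Construction.** Define

$$t(y)=\ell+\log\frac y{1+y},\qquad\alpha(t)=\cosh^{-4}\frac t4,\qquad\Phi(t)=\alpha(t)\,M\Big(\cos\frac{t^2}{2\pi}\Big).$$

On the strip $|\operatorname{Im}t|\le\pi$ we have $|\cos(t^2/2\pi)|\le e^{|\operatorname{Re}t|}$ and $|\alpha(t)|\le64e^{-|\operatorname{Re}t|}$. So $\Phi$ is analytic there and $\|\Phi\|\le1$.

The function $F_0(y)=t(y)I+\Phi(t(y))$ is analytic off $[-1,0]$, including at infinity. It is real on the rest of the real axis and grows logarithmically at the ends of the cut. On the upper side of the cut, $\operatorname{Im}t=\pi$. Cauchy's formula gives

$$F_0(y)=F_0(\infty)-\int_0^1\frac{W(s)}{s+y}\,ds,\qquad W(s)=\frac1\pi\operatorname{Im}F_0(-s+i0),\qquad\tfrac12I\preceq W\preceq\tfrac32I .$$

Partition $[0,1]$ into short intervals with nodes $\sigma_l$, and let $W_l$ be the integral of $W$ over the $l$th interval. For a fine enough partition, $\sum_lW_l/(\sigma_l+y)$ approximates the integral and its derivative to within $\gamma^2$ on $[\gamma/4,3]$.

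Let the columns of $U$ be an orthonormal basis of the positive eigenspace of $\Phi(t(2))$, and put $\Pi=UU^\top$. In the notation of (3), take

$$D_0=I_m,\qquad S_0=F_0(\infty),\qquad C=\Big(\bigoplus_l\sigma_lI_m\Big)\oplus(-2I_{m-q}),$$

and let $B$ stack the blocks $W_l^{1/2}$ and $\gamma^{3/4}U^\top$. Denote the span of the last $m-q$ coordinates by $\mathcal E$. Then $\|S\|=O(\ell)$. With $\psi(y)=y+t(y)$, we have

$$\Psi(y):=F(y)-\psi(y)I=\Phi(t(y))+\frac{\gamma^{3/2}}{2-y}\Pi+O(\gamma^2). \tag{7}$$

For $y\in[\gamma/4,3]$ and $t=t(y)$,

$$\psi'(y)\asymp1/y,\qquad\alpha(t)\asymp e^{-t}\asymp\gamma/y,\qquad\|\Phi'(t)\|=O\big((1+|t|)\alpha(t)\big). \tag{8}$$

**The gap.** We claim that for some $c>0$ and all $\gamma/4\le y<2$, the matrix $\Psi(y)$ has $q$ eigenvalues below $-c\gamma/y$ and $m-q$ eigenvalues above $c\gamma/y$.

If $2-y\ge\gamma^{1/4}$, the last two terms of (7) are $o(\gamma)$, and the claim follows because $M$ is invertible on $[-1,1]$. If $|y-2|<\gamma^{1/4}$, then $\Phi(t(y))=\Phi(t(2))+o(\gamma)$ by (8). For $y<2$ the term containing $\Pi$ only enlarges the positive eigenvalues of $\Phi(t(2))$, so the claim holds here too.

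Let $c'>0$ be a small constant. There are two ranges of $\lambda$.

- If $0\le\lambda\le\psi(2)$, write $\lambda=\psi(y_*)$. Here $y_*\ge\gamma/2$, because $\psi(\gamma/2)<0$. For $y\in(y_*-c'\gamma,y_*)$ we have $|\lambda-\psi(y)|<c\gamma/y$. Thus $F(y)-\lambda$ is invertible with $q$ negative eigenvalues, while $C+y$ has $m-q$ negative eigenvalues.
- If $\lambda\ge\psi(2)$, take $y\in(2,2+c'\gamma)$. Then $C+y\succ0$ and
$$F(y)-\lambda\preceq\Phi(t(2))-\gamma^{1/2}\Pi+\big(O(c'\gamma)+o(\gamma)\big)I\prec0 .$$

In both cases the inertia formula gives $\mu_m<-y<\mu_{m+1}$ for all $y$ in an interval of length $c'\gamma$. After shifting $S$ to be positive definite, we have an instance with gap $\Omega(\gamma/\ell)$.

**The length.** On each interval $[\pi\sqrt{2j},\pi\sqrt{2j+2}]$, the function $\cos(t^2/2\pi)$ sweeps $[-1,1]$ monotonically. There are $(1-o(1))\ell^2/(2\pi^2)$ such intervals inside $[\sqrt\ell,\ell-1]$. Fix one of them. All $o(1)$ terms below are uniform in this choice.

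On this interval $y<0.6$, and $y$ varies by a factor $1+o(1)$. By (3), (8) and the choice of partition,

$$R^\top R=F'(y)=\psi'(y)(I+o(1)),\qquad\|R'\|\le\|R\|/y .$$

The component of $R$ in $\mathcal E$ is $O(\gamma^{3/4})$. Hence there is a single isometry $V:\mathbb R^m\to\mathcal E^\perp$ with $R(y)/\sqrt{\psi'(y)}=V+o(1)$ throughout the interval. This remains true if $y$ is changed by $O(\gamma)$, since $\gamma/y\le e^{-\sqrt\ell}$.

Let $t_*=t(y_*)$ lie in the interval, and put $s_*=\cos(t_*^2/2\pi)$ and $\lambda=\psi(y_*)$. The claim above gives $\mu_m<-y_*<\mu_{m+1}$. For a large constant $c''$, (7) and (8) give $F(y_*+c''\gamma)\succ\lambda I$. By the inertia formula, exactly $q$ discarded eigenvalues have the form $-y$ with $y_*<y<y_*+c''\gamma$.

Each corresponding eigenvector is $R(y)a$, where $\Psi(y)a=(\lambda-\psi(y))a$ and $\lambda-\psi(y)<0$. Moreover $t(y)-t_*=O(e^{-t_*})$, so (7) and (8) give

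$$\Psi(y)=\alpha(t_*)\big(M(s_*)+o(1)\big).$$

It follows that $a/\|a\|$ is within $o(1)$ of the range of $N(s_*)$. Thus $q$ orthonormal discarded eigenvectors lie within $o(1)$ of the $q$-dimensional range of $VN(s_*)$.

For a unit vector $v\in\mathcal E$ we have $\|(H+2)v\|=\gamma^{3/4}$. Every retained eigenvalue exceeds $-1$, so $\|(I-P)v\|\le\gamma^{3/4}$. Counting dimensions, with $P_{\mathcal E}$ the projector onto $\mathcal E$, we get

$$P(\lambda)=P_{\mathcal E}+VN(s_*)V^\top+o(1).$$

Evaluate this at the finitely many points supplied by Lemma A.3. Each interval contributes length at least $\frac\pi2\binom m2-\xi-o(1)$, so

$$L\ge\Big(\frac\pi2\binom m2-\xi-o(1)\Big)\frac{\ell^2}{2\pi^2}.$$

The gap is at least $e^{-\ell-\log\ell-O(1)}$, and $\xi$ is arbitrary. This proves the lower bound. ∎

### A.6 Proof of Theorem 3.1: one style

**Upper bound.** Let $D=vv^\top$ and $\ell=\log(1/\gamma)$. Scale and shift $S$ so that its lowest eigenvalue is $0$, with unit eigenvector $e$, and its other eigenvalues lie in $[\gamma,1]$. We have $v^\top e\ne0$, since otherwise an eigenvalue would cross $0$ and close the gap. The discarded line is spanned by $x=(S+y)^{-1}v$, where $y=-\mu_1$ increases from $0$ to $\infty$.

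Let $s$ be a random eigenvalue of $S$, with probabilities given by the squared coordinates of $x/\|x\|$ in an eigenbasis. Put $w=y/(s+y)$, $p=\mathbb Ew$ and $t=\log y$. Since $dx/dt=-y(S+y)^{-1}x$, the squared speed of the line is $\operatorname{Var}w$. The unnormalized probabilities have logarithmic derivative $-2w$, and $dw/dt=w(1-w)$. Therefore

$$\frac{dp}{dt}=\mathbb E[w(1-w)]-2\operatorname{Var}w=p(1-p)-3\operatorname{Var}w .$$

As $0\le p\le1$, it follows that $\int_{-\ell}^0\operatorname{Var}w\,dt\le\ell/12+1/3$. By Cauchy–Schwarz, the range $\gamma\le y\le1$ contributes at most $\ell/\sqrt{12}+O(1)$.

For $y\ge1$ we have $w\in[1-1/y,1]$, so the speed is at most $e^{-t}$. For $y\le\gamma$, write $\pm x/\|x\|=e\cos\vartheta+x_\perp\sin\vartheta$ with $x_\perp\perp e$ a unit vector. The angle $\vartheta\in[0,\pi/2]$ is monotone, because each $y/(s+y)$ with $s>0$ increases in $y$. The speed of $x_\perp$ is at most $y/\gamma$. Both ranges therefore contribute $O(1)$.

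**Lower bound.** Let $\gamma=e^{-\ell}$ and $S=\operatorname{diag}(s_i)$. Choose $\sum_iv_i^2\delta_{s_i}$ to be an atom of mass $\gamma$ at $0$ plus a sufficiently fine right-endpoint discretization of Lebesgue measure on $[\gamma,1]$. Then $\sum_{s_i>0}v_i^2/(s_i-\gamma/2)\le\ell+1$.

For $\lambda\le1/(\ell+1)$, the compression of $H-\gamma/2$ to $e^\perp$ is therefore positive semidefinite, so $\mu_2\ge\gamma/2$ and $\mu_1\le0$. For larger $\lambda$, we have $\mu_1\le e^\top He=-\lambda\gamma$ and $\mu_2\ge0$. Hence $(S+I,D)$ has gap $\Omega(\gamma/\ell)$.

For $\ell\gamma\le y\le1/\ell$, the law of $w$ tends uniformly to the uniform law on $[0,1]$. Indeed $y\,ds/(s+y)^2=|dw|$, and in the same normalization the atom has weight $\gamma/y=o(1)$. The speed is thus $1/\sqrt{12}-o(1)$ on a $t$-interval of length $\ell-2\log\ell$. ∎

### A.7 Proof of Corollary 3.3

A positive gap makes the path continuous, so we can choose grid points at arclengths $0,\theta,2\theta,\dots$. The upper bounds then follow from Theorems 3.1 and 3.2.

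For the lower bound, use part 2 of Theorem 3.2 with $\xi<\pi/4-\theta$. Distinct coordinate subspaces are at least $\pi/2$ apart. The path therefore contains $m(d-m)+1$ points at pairwise distance greater than $2\theta$, and each needs its own grid point. ∎
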